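# A Sharp Stability Threshold for One-Step Score-Based Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-step score-based density ratio estimation (OS-DRE) expands the time score in $K$ radial basis functions (RBFs) and integrates the expansion exactly. We ask whether removing the numerical solver also removes the step-size restriction that comes with a solver. It does not. For Gaussian RBFs of common width $\sigma\asymp1/K$, we determine the norm of the population training map up to constants. The map is stable while the logarithmic slope of the training weight stays below $\Lambda=1/((K-1)\sigma^2)$, and exponentially unstable beyond it. At the standard initialization, this threshold is one nat per basis function. Above it, the estimate of $\log r(x)$ generically has size $\sqrt{r(x)}\,e^{-\Lambda/2}$. As a consequence, the estimated Kullback–Leibler divergence between $\mathcal N(0,4)$ and $\mathcal N(0,1)$ alternates in sign and grows faster than every exponential in $K$, even with infinite data and exact optimization. For inverse multiquadric and rational quadratic RBFs, no positive number of nats per basis function is stable.

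**Keywords:** density ratio estimation, time score, radial basis function, weighted least squares, total positivity

## 1 Introduction

The density ratio $r=p_1/p_0$ is hard to estimate when the two densities barely overlap, a difficulty known as the density chasm (Rhodes et al., 2020). Score-based methods connect the densities by a path $\{p_t\}$ and use the identity
$$\log r(x)=\int_0^1s(x,t)\,dt,\qquad s(x,t)=\partial_t\log p_t(x)$$
(Choi et al., 2022). The OS-DRE method of Chen et al. (2026a) models the time score $s$ as $\sum_kh_k(x)g_k(t)$, where the $g_k$ are RBFs with known integrals. One network evaluation then replaces numerical integration.

The approximation theory of OS-DRE concerns the best fit to $s(x,\cdot)$ in $L^2([0,1])$. Training computes a different fit, in which time $t$ is weighted by $p_t(x)$. Across a chasm this weight varies exponentially. The coefficients can then improve the fit where the weight is large at the expense of the region where it is small. The final integral counts both regions equally.

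In this work, we ask *how steep a chasm a given RBF dictionary can cross*. For Gaussian RBFs with center spacing $\Delta c$, width $\sigma$ and loss weighting $\lambda$, the answer resembles a Courant–Friedrichs–Lewy condition:
$$\sigma^2\,\bigl|\partial_t\log\bigl(\lambda(t)p_t(x)\bigr)\bigr|<\Delta c.\tag{1}$$

Our contributions are as follows.

- We prove matching upper and lower bounds for every entry of the inverse Gram matrix and for the norm of the training map. They show that the constant in (1) is exact (Theorem 1).
- We show that inverse multiquadric (IMQ) and rational quadratic (RQ) dictionaries have no comparable stable range, even with individually chosen widths (Theorem 3).
- We determine the size of the estimate itself above the threshold (Theorem 4).
- For isotropic Gaussian pairs, we find the critical variance ratio separating convergence from superexponential divergence as $K\to\infty$ (Theorem 5).

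**Theory Roadmap.** Section 3 defines the population estimator. Section 4 studies its stability. Section 5 studies its error beyond the threshold and records a simple remedy. Proofs are in the appendix.

## 2 Related Works

Existing guarantees for score-based estimation depend on a change of measure. Yu et al. (2025) bound the final error by the score error under the product of $p_1$ and a time grid, which is not the training distribution. The oracle inequality of Chen et al. (2026a) assumes a constant $C_T$ that converts one error into the other. For evaluation under $p_1$, the value they provide is $C_T^2=\operatorname{ess\,sup}_x\int_0^1p_1(x)/p_t(x)\,dt$. This is exponential in the depth of the chasm, and it is infinite for the pairs in Theorem 5, so our results do not contradict theirs. Path design (Chen et al., 2026b) addresses a different source of error.

The closest mathematical work concerns interpolation by integer shifts of a Gaussian. Sampling at the half-integers is unstable (Janssen, 1993). Baranov et al. (2022) characterize the complete interpolating sequences as separated, bounded perturbations of $\mathbb Z$ whose average displacement stays below $1/2$. Condition (1) is a least-squares counterpart of that constant. We also use the substitution that turns Gaussian shifts into polynomials, as they do and as Platte and Driscoll (2005) do in studying the Runge phenomenon. Adcock et al. (2022) analyze unweighted Gaussian least squares at width $\sigma\asymp1/K$. The small saturation error at this width is classical (Maz'ya and Schmidt, 1996).

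Bounding a projection through its inverse Gram matrix is standard in spline and finite element theory (de Boor, 1976; Crouzeix and Thomée, 1987; Shadrin, 2001). The monotonicity of inverses of totally positive matrices that we use goes back to de Boor et al. (1982). To our knowledge, the two-sided estimates for variable weights on a finite interval, and the resulting asymptotics of the estimator, are new.

## 3 The Population Estimator

### 3.1 Problem Statement

Put $n=K-1\ge2$ and $c_k=k/n$ for $0\le k\le n$. Let $\mathcal V$ be the span of the functions $g_k(t)=\phi(|t-c_k|/\sigma_k)$. Up to an additive constant, time score matching and its conditional version both minimize
$$\int\!\!\int_0^1\lambda(t)p_t(x)\Bigl(\sum_kh_k(x)g_k(t)-s(x,t)\Bigr)^2dt\,dx$$
(Choi et al., 2022; Yu et al., 2025). The time-sampling density is absorbed into $\lambda$.

With unrestricted coefficient functions, the problem separates over $x$. For a positive continuous weight $w$, let $\Pi_w$ be the orthogonal projection onto $\mathcal V$ in $L^2(w\,dt)$. The *population estimator* is
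$$\log\widehat r_K(x)=\int_0^1\Pi_ws(x,\cdot)\,dt,\qquad w(t)=\lambda(t)p_t(x).$$
We write $\ell=\log w$, so that $\ell'=s+\lambda'/\lambda$. The operator norm on $L^\infty([0,1])$ is denoted by $\|\Pi_w\|$.

**A First Bound.** Let $\mathcal E_K(x)$ be the distance from $s(x,\cdot)$ to $\mathcal V$ in unweighted $L^2$, and put $\Omega=\max w/\min w$. Orthogonality and Cauchy–Schwarz give
$$|\log\widehat r_K(x)-\log r(x)|\le\sqrt\Omega\,\mathcal E_K(x),\qquad|\log\widehat r_K(x)|\le\sqrt\Omega\,\|s(x,\cdot)\|_{L^2}.\tag{2}$$
For monotone $w$, the factor $\sqrt\Omega$ is of order $e^{|\log r(x)|/2}$. Our task is to decide when this factor is real.

### 3.2 Assumptions and Setup

**Assumption 1 (Gaussian Dictionary).** We have $g_k(t)=\exp(-(t-c_k)^2/\sigma^2)$ with $1/M\le n\sigma\le M$. We set $\Lambda=1/(n\sigma^2)$.

Chen et al. (2026a) initialize at $\sigma=1/K$. For their usual choice $K=400$, this gives $\Lambda\approx401$.

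**Assumption 2 (Regular Weight).** The function $\ell$ is absolutely continuous, and $\sup|\ell'|+\operatorname{TV}(\ell')\le Ln$, where $\operatorname{TV}$ denotes total variation.

This assumption requires no smoothness of the data. Suppose $p_t(x)$ is a mixture of conditional densities $e^{\varphi(t)}$ with $|\varphi'|,|\varphi''|\le D$. Then $|s|\le D$, and $\partial_ts=\operatorname{Var}(\varphi')+\mathbb E\varphi''\ge-D$ under the posterior. Hence $\operatorname{TV}(s)\le4D$. For dequantized Gaussian interpolants with smooth schedules and bounded coordinates in $\mathbb R^d$, one has $D=O(d)$.

## 4 Stability of RBF Dictionaries

### 4.1 Gaussian RBFs

The normal equations test the residual against $wg_k$. When $\ell'$ is constant, this is a Gaussian displaced from $c_k$ by $\ell'\sigma^2/2$. The displacement reaches half a grid cell exactly when $|\ell'|=\Lambda$. The following theorem turns this observation into an estimate for general weights.

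**Theorem 1 (Two-Sided Stability Estimate).** *Under Assumptions 1 and 2, the Gram matrix $G_{jk}=\int_0^1g_jg_kw\,dt$ satisfies*
$$(-1)^{j+k}(G^{-1})_{jk}\asymp\frac{n\,e^{-\Lambda|c_j-c_k|/2}}{\sqrt{w(c_j)w(c_k)}}\qquad(0\le j,k\le n),\tag{3}$$
*and*
$$\|\Pi_w\|\asymp\max_j\sum_k\sqrt{\frac{w(c_k)}{w(c_j)}}\;e^{-\Lambda|c_j-c_k|/2}.\tag{4}$$
*The constants depend only on $M$ and $L$.*

**Corollary 2 (Sharp Threshold).** *Under the same assumptions, the following hold with constants depending only on $M$ and $L$.*

*(i) If $|\ell'|\le(1-\eta)\Lambda$ for some $0<\eta\le1$, then*
$$|\log\widehat r_K(x)-\log r(x)|\le C\eta^{-1}\mathcal E_K(x).$$

*(ii) With $\Delta=\max_{t,t'}\{\ell(t)-\ell(t')-\Lambda|t-t'|\}$, we have*
$$c\,e^{\Delta/2}\le\|\Pi_w\|\le CKe^{\Delta/2}.$$

See Appendix B.1 for both proofs. Below the threshold, the exponential factor in (2) disappears. Above it, each excess nat multiplies the norm by about $\sqrt e$. Doubling the width divides the threshold by four.

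### 4.2 IMQ and RQ RBFs

Gaussian dictionaries tolerate a slope proportional to $K$. Dictionaries with algebraic tails do not, however small the proportion.

**Theorem 3 (No Stable Range).** *Let $g_k(t)=(1+(t-c_k)^2/\sigma_k^2)^{-\alpha}$ with $\alpha\in\{1/2,1\}$ and arbitrary widths satisfying $1/M\le n\sigma_k\le M$. Suppose $\eta n\le\ell'\le Ln$ for some $\eta>0$. Then*
$$\|\Pi_w\|\ge\exp(cK^{1/6})\qquad\text{for }K\ge K_0,$$
*where $c>0$ and $K_0$ depend only on $M,L,\eta$.*

See Appendix B.2 for the proof. We do not claim that the exponent $1/6$ is optimal.

## 5 Estimation Error Beyond the Threshold

### 5.1 A Square-Root Law

A large operator norm does not by itself make the estimate wrong. The extremal inputs oscillate, whereas time scores are smooth, and integration could cancel an oscillating output. For Gaussian RBFs, neither effect rescues the estimator. Define
$$\mathcal A(w)=\sqrt{w(1)/w(0)}\;e^{-\Lambda/2}.$$

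**Theorem 4 (Square-Root Law).** *Let Assumption 1 hold. Let $f$ be real on $[0,1]$ with $f(1)=1$, and holomorphic with $|f|\le M$ within distance $1/M$ of $[0,1]$. There are $\kappa_0\ge2$ and $K_0$, depending only on $M$, such that the following hold for $K\ge K_0$.*

*(i) If $\ell'\ge\kappa_0\Lambda$, then $\int_0^1\Pi_wf\,dt$ has sign $(-1)^{K-1}$. If Assumption 2 also holds, then*
$$\Bigl|\int_0^1\Pi_wf\,dt\Bigr|\asymp\frac{\mathcal A(w)}K,\tag{5}$$
*with constants depending only on $M,L$.*

*(ii) Suppose Assumption 2 holds and $\ell'\ge(1+\eta)\Lambda$ for some $\eta>0$. For every $\varepsilon>0$, (5) holds for the weights $w(t)e^{z\Lambda t}$, for all $z\in[0,1]$ outside a set of measure at most $\varepsilon$. The constants depend only on $M,L,\eta,\varepsilon$.*

See Appendix B.3 for the proof. Taking $f=s(x,\cdot)/s(x,1)$ and a fixed weighting $\lambda$ gives
$$|\log\widehat r_K(x)|\asymp\sqrt{r(x)}\;e^{-\Lambda/2}.$$
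The estimator thus returns a multiple of the square root of the ratio in place of its logarithm. By part (ii), this behavior starts at the threshold of Corollary 2, and it occurs even when the time score is constant.

### 5.2 Divergence for Gaussian Pairs

Every fixed $x$ falls below the threshold once $K$ is large. Averaged errors, however, also involve points that remain above it.

Let $p_t=\mathcal N(0,\tau_tI_d)$ with $d$ fixed. Assume that $\tau_t$ is real analytic on $[0,1]$, with $\tau_t'>0$, $\tau_0=1$ and $\tau_1=\tau$. Let $\lambda\in C^2([0,1])$ be positive. The variance-preserving schedule and weighting of Chen et al. (2026a) satisfy these conditions for isotropic Gaussian data of variance above one. Data variance $4$ gives $\tau>3.99$.

**Theorem 5 (Critical Variance Ratio).** *Use the Gaussian dictionary with $\sigma=1/K$, and let $1\le q<\infty$. Put $\vartheta=\sum_{m\in\mathbb Z}e^{-2\pi^2m^2}\approx1+5.4\cdot10^{-9}$. As $K\to\infty$:*

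*(i) $\log\widehat r_K\to\vartheta^{-1}\log r$ pointwise. If $\tau<1+2/q$, the convergence also holds in $L^q(p_1)$.*

*(ii) If $\tau>1+2/q$, then $K^{-1}\log\|\log\widehat r_K-\log r\|_{L^q(p_1)}\to\infty$.*

*(iii) If $\tau>3$, the Kullback–Leibler estimate $\mathbb E_{p_1}\log\widehat r_K$ eventually has sign $(-1)^{K-1}$, and $K^{-1}\log|\mathbb E_{p_1}\log\widehat r_K|\to\infty$.*

See Appendix B.4 for the proof. The condition $\tau<1+2/q$ says that the Rényi divergence of order $1+q/2$ is finite. For mean squared error it reads $\chi^2(p_1\|p_0)<\infty$. This is also the condition for the importance weights $p_1/p_0$, which involve no path, to have finite variance.

### 5.3 A Dictionary Without a Threshold

The instability is passed along by overlapping basis functions. A classical property of least squares shows that decoupling them removes it.

**Proposition 6.** *Split $[0,1]$ into $J$ equal cells. Let $\mathcal V$ consist of the functions that are polynomials of degree less than $m$ on each cell, so that $K=mJ$. If $s(x,\cdot)\in C^m$, then for every positive continuous weight,*
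$$|\log\widehat r_K(x)-\log r(x)|\le\frac{\|\partial_t^ms(x,\cdot)\|_\infty}{m!\,J^m}.$$

See Appendix B.5 for the proof. This dictionary keeps one-step inference. It can be trained by conditional time score matching, which does not differentiate the basis. For the pairs in Theorem 5, it converges in every $L^q(p_1)$ for every $\tau$.

## 6 Conclusion and Future Work

Exact temporal integration does not remove the step-size restriction from score-based density ratio estimation. The restriction reappears in the training projection. For Gaussian RBFs it is condition (1), and violating it can make the estimator diverge on one-dimensional Gaussian data.

Our analysis concerns the population score-matching minimizer with unrestricted coefficients. A finite network, regularization or an auxiliary classification loss may suppress the instability, and we make no claim about the experiments reported by Chen et al. (2026a). Gaussian dictionaries with unequal widths or with $\sigma\gg1/K$, Matérn dictionaries, and the critical case $\tau=1+2/q$ remain open.

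## Appendix A. Conventions and Auxiliary Lemmas

We rescale time by $n$. The interval becomes $[0,n]$, the centers become integers, and Assumption 2 becomes $\sup|\ell'|+\operatorname{TV}(\ell')\le L$. For Gaussian RBFs, put
$$a=\Lambda/n\in[M^{-2},M^2],\qquad u=e^{2at},\qquad g_b(t)=e^{-a(t-b)^2}=e^{-ab^2}e^{-at^2}u^b.$$
The span $\mathcal V_m$ of $g_0,\dots,g_m$ consists of the functions $v=e^{-at^2}P(u)$ with $\deg P\le m$. Constants $c,C>0$ may change between occurrences and never depend on $n$.

We use three groups of standard facts.

**Total Positivity** (Pinkus, 2010). The kernel $g_b(t)$ is totally positive, so by the composition formula all minors of $G$ are nonnegative. If all minors of a square matrix are nonnegative, its determinant is at most the product of the determinants of its diagonal blocks.

**Orthogonal Polynomials** (Szegő, 1975). Their zeros are simple, lie inside the supporting interval, and interlace for consecutive degrees. The largest zero in degree $j$ is the maximum of $\int uP^2/\int P^2$ over $\deg P<j$.

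**Propagation of Smallness.** Suppose a function is holomorphic and bounded by $B$ along a fixed chain of overlapping discs. If its $L^1$ norm on a fixed segment in the first disc is at most $\epsilon$, then it is at most $C\epsilon^\gamma B^{1-\gamma}$ on fixed compact subsets of the discs, for some $\gamma\in(0,1)$. This follows from Cauchy's estimate and the two-constants theorem (Ransford, 1995).

**Lemma 7 (Interpolation Bound).** *Let $t_0<\dots<t_m$ be $\delta$-separated, and put $N(y)=\#\{j:t_j\le y\}$. For $v=e^{-at^2}P(u)\in\mathcal V_m$, real $t$, and complex $\zeta$ with $|\zeta|=e^{2at}$,*
$$e^{-at^2}|P(\zeta)|\le C_\delta\sum_j|v(t_j)|\exp\Bigl(2a\int_{t_j}^t(N(y)-y)\,dy\Bigr).$$

*Proof.* Apply Lagrange's formula at the nodes $u_j=e^{2at_j}$, using
$$|\zeta-u_k|\le e^{2a\max(t,t_k)}\bigl(1+e^{-2a|t-t_k|}\bigr),\qquad|u_j-u_k|=e^{2a\max(t_j,t_k)}\bigl(1-e^{-2a|t_j-t_k|}\bigr).$$
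By separation, the products of the factors in parentheses are bounded above and below. It remains to note that
$$\sum_{k\ne j}\bigl[\max(t,t_k)-\max(t_j,t_k)\bigr]\le\int_{t_j}^tN(y)\,dy$$
and that $P(u_j)=e^{at_j^2}v(t_j)$. ∎

**Lemma 8 (Coefficients Are Local).** *For every $B>0$ there is $C_B$ such that every $v=\sum_{k=0}^nh_kg_k$ satisfies*
$$|h_k|\le C_B\int_{1/2}^n|v(t)|e^{-B|t-k|}\,dt.$$

*Proof.* Cauchy's estimate gives $|h_k|\le e^{-ak^2}\max_{|\zeta|=e^{2ak}}|P(\zeta)|$. Choose an integer $R\ge1+B/(2a)$ and an integer $k'\in[1,n-1]$ with $|k-k'|\le1$. For $\xi\in[0,1/2]$ and $0\le j\le n$, set
$$t_j=k'+\xi+\operatorname{sgn}(j-k')\max\bigl(|j-k'|/2,\ |j-k'|-R\bigr).$$
These nodes are $1/2$-separated and lie in $[1/2,n]$.

We have $N(y)-y\ge R-1$ on $[k'+R+1,t_n]$ and $N(y)-y\le1-R$ on $[t_0,k'-R]$. Also $|N(y)-y|\le R+2$ on $[0,n]$. Hence
$$\int_{t_j}^k(N(y)-y)\,dy\le C_R-(R-1)|t_j-k|.$$
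Apply Lemma 7 at $t=k$ and average over $\xi$. ∎

For real $b,b'$, write
$$G(b,b')=\int_0^ng_bg_{b'}w\,dt=e^{-a(b-b')^2/2}\,W\Bigl(\frac{b+b'}2\Bigr),\qquad W(b)=\int_0^ne^{-2a(t-b)^2}w\,dt.$$
A *block* $S$ is a set of consecutive points of $\{0,\dots,n\}$ or of $\{-\frac12,\dots,n-\frac12\}$, and $G_S$ is its Gram matrix. Let $\Theta_m$ be the $m\times m$ matrix with entries $e^{-a(j-k)^2/2}$, and put $\theta_m=\det\Theta_m$. Empty determinants equal one.

**Lemma 9 (Determinants).** *Under Assumptions 1 and 2, $\det G_S\asymp\theta_{|S|}\prod_{b\in S}W(b)$ and $\theta_{m+m'}\asymp\theta_m\theta_{m'}$. Moreover, $W(-\frac12)\asymp w(0)$, and for $0\le j\le k\le n$,*
$$\frac{\prod_{l=j}^{k-1}W(l+\frac12)}{\prod_{l=j}^kW(l)}\asymp\frac1{\sqrt{w(j)w(k)}}.$$

*Proof. Step 1: Control $\psi=\log W$.* Extend $\ell$ by constants outside $[0,n]$. For $p=0,1$, put
$$H_p(b)=\int y^pe^{-2ay^2}\,e^{\ell(b+y)-\ell(b)}\mathbf 1_{[0,n]}(b+y)\,dy.$$
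Then $W=wH_0$ and $\psi'=4aH_1/H_0$. On $[-1,n]$ we have $H_0\asymp1$ and $|H_1|\le C$.

For fixed $y$, the function $b\mapsto e^{\ell(b+y)-\ell(b)}\mathbf 1_{[0,n]}(b+y)$ has variation at most $C(1+|y|)e^{L|y|}$. Therefore $H_0$, $H_1$ and $\psi'$ have variation at most $C$ on $[-1,n]$. In addition,
$$\Bigl|\psi\Bigl(\frac{b+b'}2\Bigr)-\frac{\psi(b)+\psi(b')}2\Bigr|\le|b-b'|\operatorname{TV}(\psi';[b,b']).\tag{6}$$
Summing (6) over consecutive integers and using $W\asymp w$ proves the product estimate.

*Step 2: Compare with $\Theta$.* Let $\Gamma_S$ have entries $G(b,b')/\sqrt{W(b)W(b')}$. For pairs at distance $m$, the right side of (6) is at most $Cm$, and its sum over all such pairs is at most $Cm^2$. Consequently,
$$\sum_{b,b'\in S}e^{a|b-b'|/2}\,\bigl|(\Gamma_S-\Theta_{|S|})_{bb'}\bigr|\le C.\tag{7}$$

Lemma 8 with $B=L/2+1$ and Cauchy–Schwarz give $\sum_kh_k^2w(k)\le C\int v^2w$. Thus $\Gamma_S\succeq cI$. For half-integer blocks, apply the lemma to $v(\cdot-\frac12)$. Also $\Theta_m\succeq cI$, because its Toeplitz symbol is positive by Poisson summation.

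For matrices $X,Y\succeq cI$, differentiation along the segment between them gives
$$|\log\det X-\log\det Y|\le c^{-1}\sum_{j,k}|X_{jk}-Y_{jk}|.$$
Apply this to $(\Gamma_S,\Theta_{|S|})$ and to $(\Theta_{m+m'},\Theta_m\oplus\Theta_{m'})$. ∎

**Lemma 10 (Zeros for Steep Weights).** *Let $P_j(u)$ be the monic orthogonal polynomials for $e^{-2at^2}w\,dt$ on $[0,n]$. For each integer $R\ge3$ there is $\kappa=\kappa(R,M)$ such that, whenever $\ell'\le-\kappa$, all zeros of every $P_j$ lie in $(1,e^{2a\max(j-R,1)}]$.*

*Proof.* Put $T=\max(j-R,1)$. We may assume $T<n$. It suffices to show that
$$\int_0^nv^2w\,\bigl(e^{2a(t-T)}-1\bigr)\,dt\le0\qquad\text{for all }v\in\mathcal V_{j-1}.$$
Take nodes $t_k=(k+\xi)\delta$ for $0\le k<j$, where $\xi\in[0,1]$ and $\delta=(T-\frac12)/j\ge1/(2R+2)$. Then $N(y)-y\le R+2$ for $y\ge0$.

Put $\kappa'=\kappa/2-2a(R+2)$ and take $\kappa$ large enough that $\kappa'\ge1$. For $t\ge T$, Lemma 7 gives
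$$|v(t)|\sqrt{w(t)}\le C_R\sum_k|v(t_k)|\sqrt{w(t_k)}\,e^{-\kappa'(t-t_k)}.$$
Cauchy–Schwarz and averaging over $\xi$ yield
$$v(t)^2w(t)\le C_Re^{-2\kappa'(t-T+1/2)}\int_0^{T-1/2}v^2w.$$
The interval $[0,T]$ contributes at most $-(1-e^{-a})\int_0^{T-1/2}v^2w$ to the required integral. For large $\kappa$, this outweighs the contribution of $[T,n]$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1 and Corollary 2

*Step 1: Corner entries.* Since
$$G(b+\tfrac12,b'-\tfrac12)=e^{-a/2}e^{-ab}\,G(b,b')\,e^{ab'},$$
the minor with rows $S+\frac12$ and columns $S-\frac12$ satisfies
$$\det G(S+\tfrac12,S-\tfrac12)=e^{-a|S|/2}\det G_S.\tag{8}$$
Fix $j\le k$ and let $S=\{j+\frac12,\dots,k-\frac12\}$. Cramer's rule, (8) and Lemma 9 give
$$\beta_{jk}:=(-1)^{j+k}\bigl(G_{[j,k]}^{-1}\bigr)_{jk}=e^{-a(k-j)/2}\frac{\det G_S}{\det G_{[j,k]}}\asymp\frac{e^{-a(k-j)/2}}{\sqrt{w(j)w(k)}}.$$

*Step 2: Upper bound.* Delete row $j$ and column $k$ from $G$. The resulting matrix has nonnegative minors. Its diagonal blocks are $G_{[0,j-1]}$, $G(S+\frac12,S-\frac12)$ and $G_{[k+1,n]}$. Hence, by Lemma 9,
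$$(-1)^{j+k}(G^{-1})_{jk}\le\frac{\det G_{[0,j-1]}\det G_{[j,k]}\det G_{[k+1,n]}}{\det G}\,\beta_{jk}\le C\beta_{jk}.$$

*Step 3: Lower bound.* Enlarge the block $[j,k]$ by one adjacent index $l$ at a time. The new inverse equals the old inverse, padded with zeros, plus $yy^{\mathsf T}/y_l$, where $y$ is column $l$ of the new inverse. Nonnegativity of minors implies that $y$ alternates in sign, with $y_l>0$. Thus $(-1)^{j+k}$ times the $(j,k)$ entry never decreases, and it ends at least $\beta_{jk}$. Undoing the rescaling proves (3).

*Step 4: The operator norm.* We have
$$\Pi_wf=\sum_{j,k}g_j\,(G^{-1})_{jk}\int_0^ng_kfw,\qquad\Bigl|\int_0^ng_kfw\Bigr|\le Cw(k)\|f\|_\infty.\tag{9}$$
This gives the upper bound in (4).

By Lemma 8 and Hahn–Banach, there are functions $\chi_k$ with $\int_0^n\chi_kg_j=\delta_{jk}$ and $|\chi_k(t)|\le Ce^{-(L+1)|t-k|}$. The function $f=w^{-1}\sum_k(-1)^kw(k)\chi_k$ is bounded by $C$. The $j$th coefficient of $\Pi_wf$ has modulus $\sum_k|(G^{-1})_{jk}|w(k)$. By Lemma 8, this is at most $C\|\Pi_wf\|_\infty$, which proves the lower bound.

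*Step 5: The corollary.* Part (ii) follows from (4), since restricting the maximum defining $\Delta$ to the grid changes it by $O(1)$.

Under the hypothesis of (i), (3) and (9) bound the integral kernel of $\Pi_w$ by $Ce^{-\eta a|t-t'|/2}$. Its norm on unweighted $L^2$ is therefore at most $C/\eta$. Now use $s-\Pi_ws=(I-\Pi_w)(s-v)$ for $v\in\mathcal V$, followed by Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 3

Put $b_k=n\sigma_k$ and $A=\|\Pi_w\|$, normalize $w(0)=1$, and let $n$ be large. Let $\widetilde g_k$ be the continuation of $g_k$ from $t>k$ to the complement of the segment $[k-\mathrm ib_k,k+\mathrm ib_k]$. It is holomorphic at infinity and vanishes there.

*Step 1: Recover coefficients.* We claim that
$$|h_k|\le C\epsilon_k^\gamma\,(n\|h\|_\infty)^{1-\gamma}.\tag{10}$$
Here $\epsilon_k$ may be the $L^1$ norm of $\sum_jh_jg_j$ on a real unit interval ending at $k$, or that of $\sum_jh_j\widetilde g_j$ on $[k,k+1]+\mathrm i(M+2)$.

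To see this, continue the sum from that segment to a circle of small fixed radius about $k+\mathrm ib_k$, and then once around the circle. The route has bounded length and keeps a fixed distance from all singularities, so the sum is bounded by $Cn\|h\|_\infty$ near it. Only the $k$th term contributes to the integral around the circle, and its contribution has modulus at least $c|h_k|$. Propagation of smallness proves (10). In particular, $\|h\|_\infty\le n^C\max_k\epsilon_k$.

*Step 2: Choose a test function.* Let $m=\lfloor\delta n^{1/6}\rfloor$, with $\delta>0$ to be chosen. Choose $v_*=\sum_{k\le m}h_k^*g_k$ with $\|h^*\|_\infty=1$ and $\sum_kh_k^*\widetilde g_k=O(t^{-m-1})$ at infinity. This imposes $m$ linear conditions on $m+1$ real coefficients.

The maximum principle on $|t|\ge2m$ gives $|v_*(t)|\le n2^{-m}$ for $t\ge4m$. Step 1 gives $\int_0^{m+1}|v_*|\ge n^{-C}$.

Set $f=\operatorname{sgn}(v_*)\mathbf 1_{[0,m+1]}/w$ and $v=\Pi_wf=\sum_kh_kg_k$. By self-adjointness, $\Pi_w$ has norm $A$ on $L^1(w)$. Hence
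$$\int|v|w\le An,\qquad\int vv_*w=\int fv_*w\ge n^{-C}.\tag{11}$$
Since $w(t)\ge e^{\eta t}$, (10) gives $|h_k|\le An^Ce^{-ck}$.

*Step 3: Show that all coefficients are small.* For a suitable constant $C$, the function
$$v_0=(An^C)^{-1}\sum_{k\le n/8}h_k\widetilde g_k$$
is bounded by one outside the rectangle $[-1,n/8+1]\times[-M-1,M+1]$. By (11) and the last coefficient bound, its $L^1$ norm on $[n/2,n]$ is at most $e^{-cn}$. Propagation of smallness at scale $n$ gives $|v_0|\le e^{-cn}$ on $|t|=n$.

The harmonic function $\operatorname{Re}\sqrt{-t}$ is at most a constant $C_0$ on the boundary of the half-strip $\{\operatorname{Re}t\ge-1,\ |\operatorname{Im}t|\le M+1\}$. In the disc $|t|<n$ minus this half-strip, the maximum principle therefore gives
$$\log|v_0(t)|\le-c\sqrt n\,\bigl(\operatorname{Re}\sqrt{-t}-C_0\bigr).$$
Thus $|v_0|\le e^{-c\sqrt n}$ on a fixed unit segment of the line $\operatorname{Im}t=M+1$.

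In the half-plane above that line, this segment has harmonic measure at least $c/(1+k^2)$ from points of $[k,k+1]+\mathrm i(M+2)$. Applying (10) to $v_0$ yields
$$|h_k|\le An^C\exp\bigl(-c\sqrt n/(1+k^2)\bigr)\qquad(k\le n/8).$$
Together with Step 2, this gives $\|h\|_\infty\le An^C\exp(-cn^{1/6})$, with $c$ independent of $\delta$.

*Step 4: Conclude.* Splitting the second integral in (11) at $4m$ gives
$$n^{-C}\le An^C\bigl(e^{4Lm-cn^{1/6}}+2^{-m}\bigr).$$
Taking $\delta$ small proves the theorem. ∎

### B.3 Proof of Theorem 4

Reflect time, so that $w$ decreases and $f(0)=1$. Then $\mathcal A=\sqrt{w(0)/w(n)}\,e^{-an/2}$, and $|f|\le M$ within distance $n/M$ of $[0,n]$. We must compare $\int_0^n\Pi_wf$ with $\mathcal A$.

*Step 1: Upper bound.* If $\ell'\le-(1+\eta)a$, then for all $j,k$,
$$\ell(k)-\ell(j)-a|j-k|\le\ell(0)-\ell(n)-an-\eta a(k+n-j).$$
Under Assumption 2, (3) and (9) therefore give $|\int_0^n\Pi_wf|\le C_\eta\mathcal A$.

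*Step 2: Orthogonal expansion.* Steps 2–4 do not use Assumption 2. Let $R$ be large and $n\ge2R$, and suppose $\ell'\le-\kappa(R,M)$. The symbol $o(1)$ refers to $R\to\infty$, uniformly in $w$, $f$, $n$ and $2R\le j\le n$.

Let $u_{j,1}<\dots<u_{j,j}$ be the zeros of $P_j$. The functions
$$\phi_j=e^{-aj^2}e^{-at^2}P_j(u)=g_j\prod_{k=1}^j(1-u_{j,k}/u)$$
are orthogonal in $L^2(w)$. Write $\Pi_wf=\sum_{j=0}^nB_j\phi_j$, and put $F(u)=f(t)e^{at^2}$. Subtracting from $F$ its interpolant at the zeros of $P_j$ gives the divided-difference formula
$$B_j=e^{aj^2}\,\mathbb E\,F[u_{j,1},\dots,u_{j,j},U].\tag{12}$$
Here $U=e^{2aY}$, and $Y$ has density proportional to $\phi_j^2w$ on $[0,n]$.

Interlacing and Lemma 10 give $u_{j,k}\le u_{k,k}\le e^{2a\max(k-R,1)}$. For $j\ge2R$, this has three consequences.

- We have $\sum_ku_{j,k}=o(e^{2aj})$.
- The sum $\Sigma_j=\sum_k1/u_{j,k}$ lies in $[Re^{-2a},n]$. It increases with $j$ by interlacing.
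- The count $N_j(y)=\#\{k:u_{j,k}\le e^{2ay}\}$ is at least $\min(j,\lfloor y\rfloor+R)$ for $y\ge1$.

The third fact implies
$$\int_t^{t'}(y-N_j(y))\,dy\le9-2(t'-t)\qquad(0\le t\le t'\le j).\tag{13}$$

For $t\le j$, bound each factor of $\phi_j$ by $\max(1,u_{j,k}/u)$. This gives
$$|\phi_j(t)|\le\exp\Bigl(2a\int_t^j(y-N_j(y))\,dy\Bigr)\le Ce^{-4a(j-t)}.$$
For $t\ge j$, we have $0<\phi_j\le g_j$. At bounded distance from $j$, we have $\phi_j=(1+o(1))g_j$. Therefore
$$\int_0^n\phi_j=\int_0^ng_j+o(1)\asymp1.\tag{14}$$

*Step 3: Evaluate the coefficients.* Define $m>0$ by $me^{2am}=\Sigma_j$. Then $m\to\infty$ with $R$, and $m=O(\log n)$. Put
$$\rho=e^{-2am},\qquad J_j=\frac{\rho\,e^{am^2+m}}{\sqrt{2\pi m}},\qquad D_j=\frac{e^{aj^2}\,\mathbb E[1/U]}{\prod_ku_{j,k}}.$$
We claim that
$$B_j=(-1)^jD_jJ_j\,(1+o(1))+O(1).\tag{15}$$

Given $Y$, choose $T\in\{j-1,j\}$ with $|Y-T|\ge\frac12$. Evaluate the divided difference in (12) by integrating
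$$\frac{F(\zeta)}{2\pi\mathrm i\,(\zeta-U)P_j(\zeta)}$$
around the region $\{\operatorname{Re}\zeta\ge\rho,\ |\zeta|\le e^{2aT}\}$. In this region, $t=\log\zeta/(2a)$ satisfies $-m\le\operatorname{Re}t\le n$ and $|\operatorname{Im}t|\le\pi/(4a)$, so $F$ is holomorphic there. There are three contributions to $B_j$.

*The exterior node.* If $Y>T$, we must add the residue at $U$, which contributes $f(Y)/\phi_j(Y)$. This requires $Y\ge j-\frac12$. Its expected modulus is at most
$$M\int_{j-1/2}^n|\phi_j|w\Big/\int_{j-1}^{j-1/2}\phi_j^2w.$$
This is $O(1)$ because $w$ decreases.

*The circular arc.* Here $|F|\le Me^{aT^2}$ and $|(\zeta-U)P_j(\zeta)|\ge c|\zeta|^{j+1}$. The contribution is $O(e^{a(j-T)^2})=O(1)$.

*The vertical side.* This contributes $(-1)^je^{aj^2}I/(U\prod_ku_{j,k})$, where
$$I=\frac\rho{2\pi}\int\frac{F(\zeta)\,dy}{(1-\zeta/U)\prod_k(1-\zeta/u_{j,k})},\qquad\zeta=\rho(1+\mathrm iy).$$
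For $z\ge1$, we have $|1-\zeta/z|^2\ge(1-2\rho/z)\max(1,|\zeta|/z)^2$. Since $\rho\Sigma_j=m$ and $\rho^2\Sigma_j=o(1)$, the denominator has modulus at least
$$ce^{-m}\prod_k\max(1,|\zeta|/u_{j,k}).$$
For $|\zeta|\ge1$, (13) now bounds the integrand by $Ce^m|\zeta|^{-2}$. This part of $I$ is $O(e^m)=o(J_j)$.

For $|\zeta|\le1$, we have $\log|1+\mathrm iy|\le2am$ and
$$F(\zeta)=f(t)\exp\Bigl(am^2-m\log(1+\mathrm iy)+\frac{\log^2(1+\mathrm iy)}{4a}\Bigr).$$
The integrand is thus at most $Ce^{am^2+m}(1+y^2)^{-m/4}$ in modulus. When $y=\xi/\sqrt m$ with $\xi$ bounded, the denominator is $e^{-m(1+\mathrm iy)}(1+o(1))$, and $f(t)=1+O(m/n)$. The integrand then equals $e^{am^2+m}(e^{-\xi^2/2}+o(1))$. Dominated convergence gives $I=J_j(1+o(1))$, uniformly in $U$. This proves (15).

For $j<2R$, use the same contour with $\rho=\frac12$ and $T\in\{2R-1,2R\}$, and bound the exterior residue using the interval $[2R-1,2R-\frac12]$. This gives $|B_j|\le C_R$. Also $|\phi_j|\le C_Rg_j$ for these $j$.

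*Step 4: The last term dominates.* By (12) with $F=1/u$, the number $(-1)^je^{-aj^2}D_j$ is the leading coefficient of the projection of $1/u$ onto polynomials of degree at most $j$.

Let $Q_j$ be the monic orthogonal polynomials obtained by replacing $w$ with $w/u$. That projection equals $(1-Q_{j+1}(u)/Q_{j+1}(0))/u$, so
$$D_j=e^{aj^2}/|Q_{j+1}(0)|.$$
By interlacing, $|Q_{j+2}(0)/Q_{j+1}(0)|$ is at most the largest zero of $Q_{j+2}$. Lemma 10 applies to $w/u$ and gives
$$D_R\ge c_R,\qquad D_{j+1}/D_j\ge e^{a(2R-3)}\quad(j\ge R).$$
For large $R$, the numbers $J_j$ are at least one and increase with $j$. Combining these facts with (14) and (15),
$$\int_0^n\Pi_wf=(-1)^nD_nJ_n\Bigl(\int_0^ng_n+o(1)\Bigr)+O(n)+O_R(1).$$
Fix $R$ large in terms of $M$, and then take $n$ large. Since $D_n$ grows exponentially,
$$(-1)^n\int_0^n\Pi_wf\ge cD_n>0.$$
This proves the sign assertion with $\kappa_0=\max(2,M^2\kappa(R,M))$.

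*Step 5: Identify the size.* Since $g_{-1}=e^{-a}e^{-at^2}/u$, the coefficient of $g_n$ in $\Pi_wg_{-1}$ has modulus $e^{-a}D_n$. Let $S=\{-\frac12,\dots,n-\frac12\}$. Under Assumption 2, Cramer's rule, (8) and Lemma 9 give
$$e^{-a}D_n=e^{-a(n+1)/2}\,\frac{\det G_S}{\det G}\asymp\frac{e^{-an/2}\,W(-\frac12)}{\sqrt{w(0)w(n)}}\asymp\mathcal A.$$
Together with Step 1, this proves (i).

*Step 6: Continue to the threshold.* Let $w_z=we^{-zat}$ for complex $z$ in a thin fixed neighborhood of $[0,\kappa_0]$. In the proof of Lemma 9, $H_0$ is holomorphic in $z$ and has real part at least $c$ there. Thus the normalized Gram matrix $\Gamma_z$ is holomorphic, and the proof of (7) is unchanged.

Cauchy's estimate, applied in the norm of (7) on a smaller neighborhood, gives
$$\sum_{j,k}e^{a|j-k|/2}\bigl|(\Gamma_z-\Gamma_{\operatorname{Re}z})_{jk}\bigr|\le C|\operatorname{Im}z|.$$
For real $z$, Theorem 1 gives $|(\Gamma_z^{-1})_{jk}|\le Ce^{-a|j-k|/2}$. A Neumann series and the triangle inequality for $|j-k|$ extend this bound to a fixed complex neighborhood of $[0,\kappa_0]$. By the calculation in Step 1, the function
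$$\Phi(z)=\mathcal A^{-1}e^{-zan/2}\sum_{j,k}\Bigl(\int_0^ng_j\Bigr)(G_z^{-1})_{jk}\int_0^ng_kfw_z$$
is holomorphic and bounded by $C$ there. Part (i) gives $|\Phi(\kappa_0)|\ge c$.

By Montel's theorem, the holomorphic functions obeying these two bounds form a compact family. Each member has finitely many zeros in $[0,1]$. Hence the measure of $\{z\in[0,1]:|\Phi(z)|<\delta\}$ tends to zero with $\delta$, uniformly over the family. This proves (ii). ∎

### B.4 Proof of Theorem 5

In the original time variable,
$$s(x,t)=\frac{\tau_t'}{2\tau_t^2}\bigl(|x|^2-d\tau_t\bigr),\qquad r(x)=\tau^{-d/2}\exp\Bigl(\frac{\tau-1}{2\tau}|x|^2\Bigr).$$
By (2), uniformly in $K$,
$$|\log\widehat r_K(x)|\le C(1+|x|^2)\sqrt{r(x)}.\tag{16}$$

*Step 1: Convergence.* Fix $x$. In rescaled time, $a\to1$. We have $\int_{\mathbb R}g_k=\sqrt{\pi/a}$, and Poisson summation gives
$$\sum_{j\in\mathbb Z}\int_{\mathbb R}g_jg_k=\frac\pi a\sum_{m\in\mathbb Z}e^{-2\pi^2m^2/a}.$$
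By uniform continuity of $s$ and $w$, the coefficients $\widetilde h_k=s(x,k/n)/(\sqrt\pi\,\vartheta)$ satisfy the normal equations up to $o(1)$ for $\sqrt n\le k\le n-\sqrt n$. For the other $k$, the residual is $O(1)$.

Lemma 8 bounds $G^{-1}$ on $\ell^2$. Thus the true coefficients satisfy $\|h-\widetilde h\|_2=o(\sqrt n)$, and
$$\log\widehat r_K(x)=\frac1n\sum_kh_k\int_0^ng_k\longrightarrow\vartheta^{-1}\log r(x).$$
The right side of (16) belongs to $L^q(p_1)$ when $q(\tau-1)<2$. Dominated convergence proves (i).

*Step 2: Divergence.* For large $|x|$, the function $f=s(x,\cdot)/s(x,1)$ satisfies the hypotheses of Theorem 4 with $M$ independent of $x$. Moreover, $\ell'\ge c|x|^2$ in the original time variable. There is therefore a constant $\kappa_1$ such that, for large $n$,
$$(-1)^n\log\widehat r_K(x)>0\qquad\text{whenever }|x|^2\ge\kappa_1n.$$

Fix any $\kappa\ge\kappa_1$. On the shell $\kappa n\le|x|^2\le\kappa n+1$, Assumption 2 holds with $L=L(\kappa)$, and $s(x,1)\ge cn$. Theorem 4(i) gives
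$$|\log\widehat r_K(x)|\ge c_\kappa\sqrt{r(x)}\,e^{-\Lambda/2}.$$
The shell has $p_1$-probability $\exp(-\kappa n/(2\tau)+o(n))$, and $\Lambda/n\to1$. Consequently,
$$\liminf_{n\to\infty}\frac1n\log\int_{\text{shell}}|\log\widehat r_K|^q\,p_1\,dx\ge\kappa\,\frac{q(\tau-1)-2}{4\tau}-\frac q2.$$
Since $\kappa$ is arbitrary and $\log r\in L^q(p_1)$, this proves (ii).

For (iii), take $q=1$. All points with $|x|^2\ge\kappa_1n$ contribute with the same sign. By (16), the remaining points contribute at most $e^{Cn}$ in modulus, with $C$ independent of $\kappa$. The shell dominates this bound once $\kappa$ is large. ∎

### B.5 Proof of Proposition 6

On each cell, the residual is orthogonal to all polynomials of degree less than $m$ under a positive weight. It therefore vanishes identically or changes sign at least $m$ times. In either case, the fitted polynomial interpolates $s(x,\cdot)$ at $m$ points of the cell. The interpolation remainder is at most $\|\partial_t^ms\|_\infty/(m!J^m)$, and integrating over $[0,1]$ proves the claim. ∎
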